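# Sharp Finite Sample Guarantees for Data-Driven Reliable Facility Location Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uncapacitated reliable facility location when the joint law of demands and disruptions is known only through $N$ independent observations. Shen et al. (2024) give a model whose optimal value bounds the true cost of its design with high probability, provided that demands have atoms at both ends of their range and $N$ exceeds an unspecified threshold. We show that this threshold can be exponential in the number $J$ of candidate sites. We then construct a model that, given an upper bound on each demand, has this guarantee for every $N$ and every joint distribution. We bound its expected excess over the true optimum in terms of how an optimal design spreads each customer over backup facilities. If backup use decays geometrically, the excess, relative to the worst-case penalty cost, grows only logarithmically with the network size. The leading constant of our bound can be made arbitrarily close to optimal: a matching lower bound holds for all procedures on a family of single-customer networks, as $J$ and $N/\ln J$ tend to infinity. The model is a mixed-integer linear program whose dimensions do not depend on $N$.

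**Key words:** facility location, supply chain disruption, data-driven optimization, finite sample guarantee

## 1. Introduction

Floods, storms and power failures can close several warehouses at once, often just as demand rises. A firm preparing for such events must decide where to build and how much to budget for emergency service. Its evidence is usually a short record of past disruptions, while its list of candidate sites may be long.

The reliable facility location (RFL) problem models this decision. Facilities are opened at a fixed cost. Once disruptions occur, each customer uses the nearest surviving facility or is lost at a penalty. Sample average approximation (SAA) optimizes the design against the record, and so tends to understate the cost of the design it selects. A planner therefore wants a *certificate*: a number that is at least the true cost of the chosen design with probability $1-\beta$, and is not much above the true optimum.

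Shen et al. (2024) obtain a certificate from their probabilistic upper bound (PUB) estimator. For $I$ customers and $J$ sites, their finite sample theorem uses a margin of order $\sqrt{\ln((I+J)N/\beta)/N}$ times the worst-case penalty cost. It assumes that each demand has atoms at zero and at its maximum, and applies beyond a sample size determined by an unspecified constant. We show that this sample size can be exponential in $J$ (Proposition 1). The standard repair, a union bound over all designs, replaces $\ln J$ by $J$.

We instead let the margin depend on how the design serves each customer. Our results, all for independent and identically distributed observations, are as follows.

- **A guarantee for every sample size.** Given upper bounds on the demands, our certificate is valid for all $N\ge1$ and all joint distributions (Theorem 3(i)).

- **An explicit bound on conservatism.** Each facility is charged for its root mean square saving to a customer, at a rate of about $\sqrt{2\ln J/N}$. Frequently used facilities can be pooled and charged according to the customer's realized cost instead (Theorem 3(ii)). If backup use decays geometrically under an optimal design, a number of observations logarithmic in $I$ and $J$ suffices for any fixed accuracy relative to the worst-case penalty cost (Corollary 1).

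- **Optimality of the leading constant.** On a family of single-customer networks with $J\to\infty$ and $N/\ln J\to\infty$, no valid procedure improves on the leading term by more than an arbitrarily small fraction (Theorem 4).

- **Solution algorithm and extensions.** The model is a mixed-integer linear program (MILP) with supermodular cuts, and its dimensions are independent of $N$ (Theorem 1). Unknown demand bounds can be handled beyond an explicit sample size, without atoms. Unbounded demands can be handled given bounds on their second moments (Theorem 5).

### 1.1. Related Literature

RFL models assume a known disruption law (Snyder and Daskin 2005, Cui et al. 2010), known moments (Lu et al. 2015), or a sample (Xie 2020, Shen et al. 2024). The last of these is our starting point. We keep its form of guarantee and its use of the inequalities of Nemhauser and Wolsey (1981).

General theory supplies other certificates. A union bound gives a margin proportional to $\sqrt{J/N}$ (Kleywegt et al. 2002), or to $\sqrt{k\ln J/N}$ for designs with $k$ facilities; see Kehne (2026) for maximum coverage. Variance penalties (Maurer and Pontil 2009) reduce the multiplier but retain the complexity of the whole class. The optimality results of Van Parys et al. (2021) and Bennouna and Van Parys (2021) concern a fixed problem as $N\to\infty$. Bounds for itemset frequencies (Riondato and Upfal 2014) translate into margins governed by the number of simultaneous failures, which can be proportional to $J$. Under the condition of Corollary 1, our bound involves neither the number of open facilities nor the number of failures.

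Our method has several antecedents. Mansour and McAllester (2000) and Scott and Nowak (2006) bound the error of a decision tree by sums of local square-root terms. A leaf-by-leaf bound of this kind would charge the $r$th backup for its whole path, which has description length $r\ln J$; we charge about $\ln J$. Working at several scales is the idea of chaining (Audibert and Bousquet 2007), which Serdyukova (2026) applies to coverage regret. Logarithmic transforms of observations appear in Catoni (2012) and Waudby-Smith and Ramdas (2024). Our contribution here is Lemma 1, which combines many scales for real-valued costs without losing the leading constant and yields a supermodular objective. Our lower bound hides a good solution among decoys, as in Addario-Berry et al. (2010) and Kehne (2026).

### 1.2. Organization and Notation

Section 2 presents the model, Section 3 its solution, and Section 4 its guarantees. Section 5 gives the lower bound, Section 6 the extensions, and Section 7 concludes. All proofs are in the appendix.

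**Notation.** We write $\widehat{\mathbb P}_N$ for the empirical distribution, $\widehat{\mathbb E}$ for the sample mean, $\mathbb I\{\cdot\}$ for an indicator, and $t_+=\max\{t,0\}$. For $\boldsymbol x\in\{0,1\}^J$, let $X=\{j:x_j=1\}$.

## 2. Data-Driven Reliable Facility Location Model

Site $j\in\mathcal J=\{1,\dots,J\}$ has fixed cost $f_j$. Customer $i$ has unit service costs $d_{ij}\ge0$ and unit penalty $\bar d_i\ge\max_jd_{ij}$, with $\bar d_i>0$. A network state $\omega$ consists of demands $D_i\ge0$ and indicators $\xi_j$, where $\xi_j=1$ if site $j$ operates. The operating cost of customer $i$ is

$$\phi_i(\boldsymbol x,\omega)=D_i\min\big(\{\bar d_i\}\cup\{d_{ij}:x_j\xi_j=1\}\big).$$

We say that $j$ *serves* $i$ if it is the nearest open and operating site, with ties broken by index. Under the true law $\mathbb P^\star$, put

$$\Phi^\star(\boldsymbol x)=\sum_i\mathbb E\,\phi_i(\boldsymbol x,\omega),\qquad Z^\star(\boldsymbol x)=\boldsymbol f^\top\boldsymbol x+\Phi^\star(\boldsymbol x),\qquad z^\star=\min_{\boldsymbol x}Z^\star(\boldsymbol x).$$

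We observe $N$ independent draws from $\mathbb P^\star$. Within a draw, demands and disruptions may be arbitrarily dependent. An estimator $\widehat\Phi_N$ defines the problem

$$\widehat z_N=\min_{\boldsymbol x\in\{0,1\}^J}\ \boldsymbol f^\top\boldsymbol x+\widehat\Phi_N(\boldsymbol x),\tag{DD-RFL}$$

with optimizer $\widehat{\boldsymbol x}_N$. We want $\widehat z_N-z^\star$ to be small, subject to

$$\mathbb P\{Z^\star(\widehat{\boldsymbol x}_N)\le\widehat z_N\}\ge1-\beta.\tag{1}$$

On the event in (1), $\widehat z_N-z^\star$ also bounds the suboptimality of the design. Until Section 6 we make one assumption.

**Assumption 1.** Numbers $U_i>0$ are known such that $D_i\le U_i$ almost surely.

Let $b_i=\bar d_iU_i$. The worst-case penalty cost is $B=\sum_ib_i$.

### 2.1. Preliminaries

Let $\widehat\Phi^{\rm SAA}_N(\boldsymbol x)=\sum_i\widehat{\mathbb E}\phi_i(\boldsymbol x,\omega)$, and let $\widehat z_N^{\rm SAA}$ be the corresponding optimal value. Theorem 3 of Shen et al. (2024) assumes that each $D_i$ is supported on an interval $[0,U_i]$, which need not be known, and has atoms at both endpoints. It asserts that for some $\rho\in(0,1)$, the PUB estimator with parameter

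$$\epsilon_N=\min\Big\{1,\sqrt{\ln\big(2(I+J)(N+1)/\beta\big)/(2N)}\Big\}$$

satisfies (1) whenever $N\ge\ln(\beta/4I)/\ln\rho$.

We need only one property of that estimator. If each customer's sample contains the value $U_i$ and at least a fraction $\epsilon_N$ of zeros, their Definition 2 reduces to

$$\widehat\Phi_N^{\rm PUB}(\boldsymbol x)=\widehat\Phi_N^{\rm SAA}(\boldsymbol x)+\epsilon_NB.\tag{2}$$

Every design then receives the same margin. The next result shows the limits of this approach.

**Proposition 1 (Limits of a Common Margin).** *Consider one customer with $\bar d_1=1$, $d_{1j}=0$ and $f_j=1/(2J)$ for all $j$. Demand is $0$ or $1$ with equal probability. Independently, exactly one uniformly chosen site operates. Let $N\ge4J$.*

*(i) With probability at least $1-e^{-J/128}$, we have $\widehat z_N^{\rm SAA}\le z^\star-\frac1{16}\sqrt{J/N}$.*

*(ii) If also $N+1<\beta e^{J/128}/(2J+2)$, the PUB value bounds the true cost of its design with probability at most $3e^{-J/128}$.*

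Because $\rho$ is unspecified, this does not contradict their theorem as stated. It shows that the threshold is exponential in $J$ even when both atoms have mass $1/2$. The example also shows that the inequality of Naaman (2021), as quoted in their Lemma 1, fails in high dimension. This agrees with the discrepancy lower bound of Doerr (2014). We do not use that inequality.

### 2.2. Our Approach

A customer pays the minimum of several random costs, one for each open facility and one for lost demand. The following inequality controls all such minima at once. Each option has its own multiplier $\lambda_e$. A large multiplier inflates the observed cost of the option but lowers the charge for including it, so it suits an option that is seldom used.

**Lemma 1 (Simultaneous Bound for Minima).** *Let $\mathcal E$ be a finite set, and let $c_0$ and $(c_e)_{e\in\mathcal E}$ be measurable functions of $\omega$ with $0\le c_e\le c_0\le1$. Fix $\lambda_0\in(0,1)$, $\lambda_e\ge\lambda_0$ and $L_0,L>0$. For $e\in\mathcal E\cup\{0\}$, put*

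$$\widetilde c_e=c_e+\frac{\lambda_0c_e^2+(\lambda_e-\lambda_0)(c_0-c_e)^2}{2(1-\lambda_0)^2}.$$

*With probability at least $1-e^{-L_0}(1+e^{-L})^{|\mathcal E|}$, every $S\subseteq\mathcal E$ satisfies*

$$\mathbb E\min_{e\in S\cup\{0\}}c_e\ \le\ \widehat{\mathbb E}\min_{e\in S\cup\{0\}}\widetilde c_e+\frac{L_0}{N\lambda_0}+\sum_{e\in S}\frac{L}{N\lambda_e}.\tag{3}$$

Taking $L=\ln|\mathcal E|$ leaves a failure probability of at most $e^{1-L_0}$. Thus each option pays a logarithmic charge at its own scale, although (3) covers exponentially many sets. The proof examines a smallest set that violates a logarithmic version of (3), and applies summation by parts.

We let the model select the multipliers from a grid. Fix accuracy parameters $\eta,\delta\in(0,1]$ and put $\theta=1+\eta/2$. Let $K\ge2$ be the smallest integer such that

$$(1+\eta)^{K-1}\ge\frac{3(L_0+JL)}{\delta},\qquad\text{where}\quad L_0=\ln\frac{eIK}{\beta},\quad L=\ln\big(J(K+1)\big).\tag{4}$$

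Then $K=O\big(\eta^{-1}\ln\big(2J\ln(eI/\beta)/(\eta\delta)\big)\big)$, and none of $K,L_0,L$ depends on $N$. Define

$$\mathcal G=\{(1+\eta)^k/\sqrt N:0\le k<K\},\qquad\mathcal E=\mathcal J\times(\mathcal G\cup\{0\}).$$

The normalized costs are $c_{i0}=\bar d_iD_i/b_i$ and $c_{ij}=D_i\big(d_{ij}\xi_j+\bar d_i(1-\xi_j)\big)/b_i$, so that $\phi_i=b_i\min_{j\in X\cup\{0\}}c_{ij}$. For $\alpha\in\mathcal G$ and $e=(j,\mu)\in\mathcal E$, define multipliers, charges and inflated costs by

$$
\begin{aligned}
\lambda_{\alpha0}&=(\theta^2/\alpha+3/\eta)^{-1},&\lambda_{\alpha e}&=\lambda_{\alpha0}+\mu/\theta^2,\\
\chi_{\alpha0}&=L_0/(N\lambda_{\alpha0}),&\chi_{\alpha e}&=L/(N\lambda_{\alpha e}),\\
\psi_{i\alpha0}&=c_{i0}+\tfrac\alpha2c_{i0}^2,&\psi_{i\alpha e}&=c_{ij}+\tfrac\alpha2c_{ij}^2+\tfrac\mu2(c_{i0}-c_{ij})^2.
\end{aligned}
$$

Finally, let $A_{i\alpha}(S)=\widehat{\mathbb E}\min_{e\in S\cup\{0\}}\psi_{i\alpha e}$.

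**Definition 1 (Backup-Adaptive Estimator).** For a design $\boldsymbol x$,

$$\widehat\Phi_N(\boldsymbol x)=\sum_ib_i\min_{\alpha\in\mathcal G,\ S\subseteq X\times(\mathcal G\cup\{0\})}\Big\{A_{i\alpha}(S)+\chi_{\alpha0}+\sum_{e\in S}\chi_{\alpha e}\Big\}.$$

From now on, (DD-RFL) refers to this estimator.

## 3. Solution Algorithm

Each $A_{i\alpha}$ is nonincreasing and supermodular, and the charges are linear. Write $A_{i\alpha}(e|S)=A_{i\alpha}(S\cup\{e\})-A_{i\alpha}(S)$.

**Theorem 1 (Reformulation).** *Problem (DD-RFL) is equivalent to the following MILP, with $\boldsymbol x,\boldsymbol u,\boldsymbol y$ binary:*

$$
\begin{aligned}
\min\quad&\boldsymbol f^\top\boldsymbol x+\sum_{i,\alpha}b_i\Big(\gamma_{i\alpha}+\chi_{\alpha0}u_{i\alpha}+\sum_e\chi_{\alpha e}y_{i\alpha e}\Big)\\
\text{s.t.}\quad&\sum_\alpha u_{i\alpha}=1,\qquad y_{i\alpha e}\le u_{i\alpha},\qquad y_{i\alpha e}\le x_j&&\forall i,\alpha,\ e=(j,\mu),\\
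&\gamma_{i\alpha}\ge A_{i\alpha}(S)u_{i\alpha}+\sum_eA_{i\alpha}(e|S)y_{i\alpha e}&&\forall i,\alpha,\ S\subseteq\mathcal E.
\end{aligned}\tag{5}
$$

*It has $O(IJK^2)$ variables, and its numbers of variables and constraints do not depend on $N$. At a binary point, the strongest constraint of the last family for $(i,\alpha)$ is given by $S=\{e:y_{i\alpha e}=1\}$. Its coefficients can be computed in $O(NJK)$ operations.*

Constraint generation therefore applies. Start with the cuts for $S=\emptyset$, solve the relaxation, add the violated cuts identified in Theorem 1, and repeat. The procedure is finite. Like the PUB formulation, (5) has exponentially many constraints, but it has more binary variables.

## 4. Performance Guarantees

For a design $\boldsymbol x$ and a distribution $\mathbb P$, define

$$\sigma_i=\big(\mathbb E^{\mathbb P}\phi_i(\boldsymbol x,\omega)^2\big)^{1/2},\qquad a_{ij}=(\bar d_i-d_{ij})\big(\mathbb E^{\mathbb P}[D_i^2\,\mathbb I\{j\text{ serves }i\}]\big)^{1/2}.$$

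These are the root mean square cost of customer $i$ and the root mean square saving that facility $j$ provides to that customer. Our bounds are expressed through

$$
\begin{aligned}
R_N(\boldsymbol x;\mathbb P)=\sum_i\min_{C\subseteq X}\bigg\{&(1+\eta)\sqrt{\frac2N}\Big(\sigma_i\sqrt{L_0+|C|L}+\sqrt L\sum_{j\in X\setminus C}a_{ij}\Big)\\
&+\frac{3b_i(L_0+|C|L)}{\eta N}\bigg\}+\frac{\delta B}{\sqrt N}.
\end{aligned}\tag{6}
$$

The set $C$ is a *core* of facilities that are charged together. The other facilities are charged only to the extent that they are used. Each minimum can be found by sorting the $a_{ij}$. The last term is the price of a finite grid, and $\delta$ enters $L_0$ and $L$ only through an iterated logarithm.

### 4.1. Asymptotic Optimality

**Theorem 2 (Asymptotic Optimality).** *Let Assumption 1 hold, and fix the instance and $\beta,\eta,\delta$. Almost surely, $\widehat z_N\to z^\star$ and $\widehat{\boldsymbol x}_N$ is optimal for all large $N$. Moreover, $\widehat z_N-z^\star=O_{\mathbb P}(N^{-1/2})$.*

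Under the atom assumptions, (2) holds for all large $N$, so the PUB value exceeds $z^\star$ by $B\epsilon_N+O_{\mathbb P}(N^{-1/2})$. This is of order $\sqrt{\ln N/N}$. Hence, on every instance covered by the earlier theorem, the ratio of our excess to that of PUB tends to zero in probability.

Theorem 2 follows from a comparison with SAA.

**Lemma 2.** *For every sample with demands at most $U_i$, and every design,*

$$0\le\widehat\Phi_N(\boldsymbol x)-\widehat\Phi_N^{\rm SAA}(\boldsymbol x)\le R_N(\boldsymbol x;\widehat{\mathbb P}_N).$$

### 4.2. Finite Sample Performance Guarantees

Our main result is the following.

**Theorem 3 (Finite Sample Guarantee).** *Let Assumption 1 hold. For every $N\ge1$, every $\beta\in(0,1)$ and every joint distribution $\mathbb P^\star$:*

*(i) With probability at least $1-\beta$, all designs satisfy $\Phi^\star(\boldsymbol x)\le\widehat\Phi_N(\boldsymbol x)$. In particular, (1) holds.*

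*(ii) For every design $\boldsymbol x$, and in particular for every optimal design,*

$$\mathbb E\big(\widehat z_N-Z^\star(\boldsymbol x)\big)_+\le R_N(\boldsymbol x;\mathbb P^\star)+\frac1{2\sqrt N}\sum_i\sigma_i,\tag{7}$$

*where $\sigma_i$ is evaluated at $\boldsymbol x$ under $\mathbb P^\star$.*

By part (i), every feasible solution of (5) is certified, so the solver may be stopped early. By Lemma 2, $\widehat\Phi_N^{\rm SAA}(\boldsymbol x)+R_N(\boldsymbol x;\widehat{\mathbb P}_N)$ is also a valid bound, computable in polynomial time, for a design obtained by any method.

Part (ii) depends only on the comparison design. For example, the empty design is optimal in Proposition 1. For fixed $\beta,\eta,\delta$, the right side of (7) is then $O(\sqrt{\ln\ln J/N})$, although a common margin must be of order $\sqrt{J/N}$.

**Corollary 1 (Geometric Backup Use).** *Let Assumption 1 hold, and take $\eta=1$. Suppose that, for some $p\in(0,1)$ and some optimal design, each customer is served by its $(r+1)$th nearest open facility with probability at most $p^r$, for all $r\ge0$. Put $\Lambda=\ln\big(eIJK(K+1)/\beta\big)$. Then $\mathbb E(\widehat z_N-z^\star)_+$ is at most each of*

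$$O\Big(B\sqrt{\frac\Lambda N}+\frac{B\Lambda}N\Big)\qquad\text{and}\qquad O\Big(\sum_i\sigma_i\sqrt{\frac{\Lambda\ln 2N}{N}}+\frac{B\Lambda\ln 2N}N\Big)+\frac{\delta B}{\sqrt N},$$

*with constants depending only on $p$.*

The hypothesis holds when sites fail independently with probabilities at most $p$. It still holds after adding a common shock that disables every site. The model does not need to know $p$.

The first bound shows that $O(\Lambda/\varepsilon^2)$ observations give expected excess at most $\varepsilon B$, for $\varepsilon\in(0,1)$, however many facilities are opened. In the second bound, the first term involves realized costs instead of the worst-case penalty. This matters when penalties are large and lost demand is rare.

If customers spread their service over a constant fraction of all sites, (7) can exceed the plain union bound by a logarithmic factor. One can guard against this by running both methods at level $\beta/2$ and keeping the smaller certificate with its design.

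## 5. Sharpness of the Guarantee

The next theorem applies to every procedure that returns a design and a certificate, including randomized procedures and those that split the sample. There is one customer, so we omit the index $i$.

**Theorem 4 (Matching Lower Bound).** *Fix $\beta,\nu\in(0,1)$, integers $k,m\ge1$, and positive weights $w_1,\dots,w_m$ summing to one. There is a sequence of single-customer networks with unit demand, unit penalty and $J\to\infty$, for which the following holds whenever $N/\ln J\to\infty$.*

*Let a procedure return $(\widehat{\boldsymbol x},\widehat z)$ satisfying (1) under every disruption distribution. Then on each network there is a distribution, with an optimal design consisting of a set $C$ of $k$ sites and $m$ further sites, such that with probability at least $1-\beta-o(1)$,*

$$\widehat z-z^\star\ge(1-\nu)\sqrt{\frac{2\ln J}N}\Big(\sqrt k\,\sigma+\sum_{j\in X\setminus C}a_j\Big).\tag{8}$$

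*Here $X$, $\sigma$ and $a_j$ refer to that design. The quantity $\sigma$ has a positive limit, and the $a_j$ in (8) have positive limits proportional to $\sqrt{w_1},\dots,\sqrt{w_m}$.*

On these networks, for fixed $\beta,\eta,\delta$, we have $L=(1+o(1))\ln J$ and $L_0=O(\ln\ln J)$. Theorem 3 therefore gives

$$\mathbb E(\widehat z_N-z^\star)_+\le(1+\eta+o(1))\sqrt{\frac{2\ln J}N}\Big(\sqrt k\,\sigma+\sum_{j\in X\setminus C}a_j\Big).$$

Since $\eta$ and $\nu$ are arbitrary, the constant $\sqrt2$ is optimal for every core size and every profile $w$. The construction allows either term in parentheses to dominate, so both are needed. The theorem does not assert that (7) is tight on every instance.

## 6. Extension: Unknown or Unbounded Demand Support

**Theorem 5.** *(i) Suppose each $D_i$ has an unknown essential supremum $\bar D_i\in(0,\infty)$. Put $U_i=2^{\lceil\log_2\bar D_i\rceil}$ and $\rho=\max_i\mathbb P^\star\{D_i\le U_i/2\}$, so that $\rho<1$. Run the model at level $\beta/2$, replacing $U_i$ by the largest observed demand rounded up to an integer power of two. A customer with no positive observation contributes zero.*

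*Then (1) holds whenever $I\rho^N\le\beta/2$. Bound (7), evaluated with $U_i$ and $\beta/2$, holds for every $N$.*

*(ii) Suppose instead that bounds $\mathbb ED_i^2\le v_i^2$ are known. Choose any $U_i>0$, run the model on the demands $\min\{D_i,U_i\}$, and add $\sum_i\bar d_iv_i^2/(4U_i)$ to the estimator. Then Theorem 3 holds for every $N$, with the same constant added to the right side of (7).*

Part (i) includes the setting of Shen et al. (2024). It requires no atoms, and its threshold depends only on $I$, $\beta$ and the demand marginals.

## 7. Conclusion

For bounded demands and independent observations, a data-driven RFL design can be certified at every sample size. The cost of certification is controlled by the use that an optimal design makes of its backups, and the leading constant of this bound is optimal in the sense of Theorem 4. The model retains supermodular cuts and dimensions independent of the sample size.

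Our results are theoretical, and we have not tested the running time of (5). Capacitated problems, in which the operating cost does not separate by customer, remain open.

## Appendix. Proofs

### A.1. Proof of Proposition 1

We first verify (2). Under its conditions, the quantities in Definition 2 of Shen et al. (2024) are $\widehat\zeta_i^{(1)}=-U_i$, $\widehat\zeta_i^{(N)}=\widehat\zeta_{i,1-\epsilon_N}=0$ and $\widehat\lambda_{i,\epsilon_N}=\epsilon_NU_i$. Their Lemma 2 identifies the integral term with the SAA cost.

In the example, every design has true cost $1/2$. Let $p=1/(2J)$, and let $\widehat p_j$ be the fraction of observations with demand one and survivor $j$. Then

$$\widehat z_N^{\rm SAA}=\sum_j\min\{p,\widehat p_j\}=\tfrac12-\Delta,\qquad\Delta=\sum_j(p-\widehat p_j)_+.$$

The centered binomial variable $Y=N(\widehat p_j-p)$ has variance $s^2\ge N/(4J)\ge1$, and $\mathbb EY^4\le s^2+3s^4\le4s^4$. Hölder's inequality gives $\mathbb E|Y|\ge s^3/(\mathbb EY^4)^{1/2}\ge s/2$. Hence

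$$\mathbb E\Delta\ge\frac{Js}{4N}\ge\frac18\sqrt{J/N}.$$

Changing one observation changes $\Delta$ by at most $1/N$. The bounded differences inequality (McDiarmid 1989) therefore gives $\mathbb P\{\Delta<\mathbb E\Delta-t\}\le e^{-2Nt^2}$. Taking $t=\frac1{16}\sqrt{J/N}$ proves (i).

The condition in (ii) gives $\epsilon_N<\frac1{16}\sqrt{J/N}\le\frac1{32}$. By Hoeffding's inequality, the fraction of zero demands lies in $[1/32,31/32]$ except with probability $2e^{-2N(15/32)^2}\le2e^{-J}$. When it does, (2) holds. If the event in (i) also occurs, the PUB value is below $1/2$. This proves (ii).

Finally, let $X=\{j:\widehat p_j\ge p\}$. The event $\{D=1,\ \xi_j=0\ \forall j\in X\}$ is a lower orthant in the coordinates $(-D,\boldsymbol\xi)$, and its true probability exceeds its frequency by $\Delta$. In the range of (ii), the Kolmogorov distance thus exceeds $\epsilon_N$ with probability at least $1-e^{-J/128}$. The inequality quoted from Naaman (2021) would bound this probability by $\beta/2$. ∎

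### A.2. Proof of Lemma 1

Fix a total order on $\mathcal E$ along which $\lambda_e$ is nondecreasing. For $S=\{e_1<\dots<e_m\}$, put $e_0=0$ and abbreviate $\lambda_r=\lambda_{e_r}$. Define

$$g_r=\min_{0\le q\le r}c_{e_q},\qquad h_0=-c_0,\qquad h_r=g_{r-1}-g_r\quad(r\ge1),$$

and let $W_{-1}=1$ and $W_r=W_{r-1}+\lambda_rh_r$. Since $h_r\ge0$ for $r\ge1$, every $W_r$ is at least $1-\lambda_0>0$. With $\ell_0=L_0$ and $\ell_r=L$ for $r\ge1$, put

$$\Delta_r=\frac1{\lambda_r}\widehat{\mathbb E}\ln\frac{W_r}{W_{r-1}}-\mathbb Eh_r-\frac{\ell_r}{N\lambda_r},\qquad V(S)=\sum_{r=0}^m\Delta_r.$$

*Step 1: With the stated probability, $V(S)\le0$ for all $S$.* Suppose that some set has $V(S)>0$, and choose one of smallest cardinality. The term $\Delta_r$ depends only on $e_1,\dots,e_r$. Thus the partial sum $V_r=\sum_{q\le r}\Delta_q$ equals $V(\{e_1,\dots,e_r\})$, and $V_r\le0$ for $r<m$. Summation by parts gives

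$$\sum_{r=0}^m\lambda_r\Delta_r=\lambda_mV_m-\sum_{r=0}^{m-1}(\lambda_{r+1}-\lambda_r)V_r>0.$$

The left side telescopes to $\widehat{\mathbb E}\ln W_m-(\mathbb EW_m-1)-(L_0+mL)/N$. Since $t-1\ge\ln t$, the observations $\omega^1,\dots,\omega^N$ satisfy

$$\prod_{n=1}^N\frac{W_m(\omega^n)}{\mathbb EW_m}>e^{L_0+mL}.$$

For each fixed $S$, this product is positive and has mean one. By Markov's inequality, the displayed event has probability at most $e^{-L_0-|S|L}$. Summing over $S$ gives $e^{-L_0}(1+e^{-L})^{|\mathcal E|}$.

*Step 2: $V(S)\le0$ implies (3).* Because $\sum_rh_r=-g_m$, the inequality $V(S)\le0$ reads

$$\mathbb Eg_m\le\widehat{\mathbb E}Y+\sum_{r=0}^m\frac{\ell_r}{N\lambda_r},\qquad Y=-\sum_{r=0}^m\frac1{\lambda_r}\ln\frac{W_r}{W_{r-1}}.$$

It suffices to show that $Y\le\widetilde c_{e_r}$ pointwise for every $r$.

Fix $\omega$. For $q\ge1$ and $t\in[g_q,g_{q-1}]$, let $W(t)=W_{q-1}+\lambda_q(g_{q-1}-t)$. Then

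$$Y=\int_0^{c_0}\frac{dt}{1-\lambda_0t}-\int_{g_m}^{c_0}\frac{dt}{W(t)}.$$

Put $c=c_{e_r}$, so that $c\ge g_r\ge g_m$. For $t\in(c,c_0)$, monotonicity of the multipliers gives

$$W(t)\le W_0+\lambda_r(c_0-t)=1-\lambda_0t+(\lambda_r-\lambda_0)(c_0-t).$$

Using $1/a-1/(a+b)\le b/a^2$ for $a>0$ and $b\ge0$, we obtain

$$
\begin{aligned}
Y&\le\int_0^c\frac{dt}{1-\lambda_0t}+\int_c^{c_0}\frac{(\lambda_r-\lambda_0)(c_0-t)}{(1-\lambda_0)^2}\,dt\\
&\le c+\frac{\lambda_0c^2}{2(1-\lambda_0)}+\frac{(\lambda_r-\lambda_0)(c_0-c)^2}{2(1-\lambda_0)^2}\le\widetilde c_{e_r}.\qquad∎
\end{aligned}
$$

### A.3. Proof of Theorem 1

Fix $(i,\alpha)$ and omit these indices. Let $\psi_S=\min_{e\in S\cup\{0\}}\psi_e$. For all $S,S'\subseteq\mathcal E$, we have pointwise

$$\psi_{S'}\ge\psi_{S\cup S'}\ge\psi_S-\sum_{e\in S'}(\psi_S-\psi_e)_+,$$

with equality throughout when $S=S'$. Averaging gives $A(S')\ge A(S)+\sum_{e\in S'}A(e|S)$, again with equality when $S=S'$.

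If $u=1$, the cuts therefore say exactly that $\gamma\ge A(\{e:y_e=1\})$. If $u=0$, then $\boldsymbol y=0$ and they say that $\gamma\ge0$. The other constraints select one $\alpha$ and an admissible set for each customer, so (5) reproduces Definition 1.

The size claims follow from $|\mathcal G|=K$ and $|\mathcal E|=J(K+1)$. One pass through $\mathcal E$ computes $\psi_S$ for an observation, and a second computes all the differences. ∎

### A.4. Proofs of Lemma 2 and Theorem 2

The lower bound in Lemma 2 holds because inflation and charges are nonnegative and $S$ uses only open sites.

For the upper bound, let $\Gamma=(1+\eta)^{K-1}$ and

$$\kappa=\tfrac12\big((1+\eta)^{1/2}+(1+\eta)^{-1/2}\big)\le1+\eta/8.$$

We claim that for $a\in[0,1]$ and $h\ge1$,

$$\min_{t\in\mathcal G}\Big\{\frac{ta^2}2+\frac h{Nt}\Big\}\le\kappa a\sqrt{\frac{2h}N}+\frac h{\Gamma\sqrt N}.\tag{9}$$

The unrestricted minimizer $t^*=\sqrt{2h/N}/a$ is at least $1/\sqrt N$. If $t^*\le\Gamma/\sqrt N$, some grid point is within a factor $\sqrt{1+\eta}$ of it, and its value is at most the first term on the right. Otherwise, including when $a=0$, take $t=\Gamma/\sqrt N$ and use $ta^2/2\le a\sqrt{2h/N}/2$. This proves (9).

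Fix $i$ and $C\subseteq X$, and put $\ell=L_0+|C|L$. Choose

$$S=\{(j,0):j\in C\}\cup\{(j,\mu_j):j\in X\setminus C\},\qquad\mu_j\in\mathcal G.$$

In each observation, bound the minimum defining $A_{i\alpha}(S)$ by the option of the serving facility, or by option $0$ if there is none. With $\sigma_i$ and $a_{ij}$ evaluated under $\widehat{\mathbb P}_N$, the expression in braces in Definition 1 is at most

$$\frac{\widehat{\mathbb E}\phi_i}{b_i}+\frac{3\ell}{\eta N}+\Big(\frac{\alpha\sigma_i^2}{2b_i^2}+\frac{\theta^2\ell}{N\alpha}\Big)+\sum_{j\in X\setminus C}\Big(\frac{\mu_ja_{ij}^2}{2b_i^2}+\frac{\theta^2L}{N\mu_j}\Big).$$

Apply (9) to each parenthesis. We have $\kappa\theta\le1+\eta$. By (4), the values of $h$ sum to at most $\theta^2(L_0+JL)\le\delta\Gamma$. Multiplying by $b_i$, minimizing over $C$ and summing over $i$ proves Lemma 2.

For Theorem 2, we have $\sigma_i,a_{ij}\le b_i$, and $L_0,L$ do not depend on $N$. Lemma 2 thus gives $\max_{\boldsymbol x}|\widehat\Phi_N-\widehat\Phi_N^{\rm SAA}|=O(N^{-1/2})$ deterministically. There are finitely many designs. The strong law of large numbers gives the almost sure statements, and Chebyshev's inequality gives the rate. ∎

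### A.5. Proofs of Theorem 3 and Corollary 1

For each $(i,\alpha)$, apply Lemma 1 with $c_0=c_{i0}$, $c_{(j,\mu)}=c_{ij}$, and multipliers $\lambda_{\alpha0},\lambda_{\alpha e}$. Since $\lambda_{\alpha0}\le\eta/3$, we have $(1-\lambda_{\alpha0})^{-1}\le\theta$. Also $\lambda_{\alpha0}\le\alpha/\theta^2$ and $\lambda_{\alpha e}-\lambda_{\alpha0}=\mu/\theta^2$. Therefore $\widetilde c_e\le\psi_{i\alpha e}$ for all $e\in\mathcal E\cup\{0\}$.

As $L=\ln|\mathcal E|$, each application fails with probability at most $e^{1-L_0}=\beta/(IK)$. Suppose that all $IK$ applications succeed. If $S$ uses only sites in $X$, then

$$\frac{\mathbb E\phi_i(\boldsymbol x,\omega)}{b_i}\le\mathbb E\min_{e\in S\cup\{0\}}c_e\le A_{i\alpha}(S)+\chi_{\alpha0}+\sum_{e\in S}\chi_{\alpha e}.$$

Minimizing and summing proves (i).

For (ii), optimality of $\widehat{\boldsymbol x}_N$ and Lemma 2 give

$$\big(\widehat z_N-Z^\star(\boldsymbol x)\big)_+\le R_N(\boldsymbol x;\widehat{\mathbb P}_N)+\big(\widehat\Phi_N^{\rm SAA}(\boldsymbol x)-\Phi^\star(\boldsymbol x)\big)_+.$$

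The map $\mathbb P\mapsto R_N(\boldsymbol x;\mathbb P)$ is concave, because it is a sum of minima of concave functions. Hence the first term has mean at most $R_N(\boldsymbol x;\mathbb P^\star)$. The second term is the positive part of a centered variable, so its mean is at most half the standard deviation. By Minkowski's inequality, this is at most $\sum_i\sigma_i/(2\sqrt N)$.

For Corollary 1, note that $\Lambda=L_0+L$ and that the $(r+1)$th nearest open facility has $a_{ij}\le b_ip^{r/2}$. Taking $C=\emptyset$ gives $\sum_ja_{ij}\le b_i/(1-\sqrt p)$, which yields the first bound.

For the second bound, let $C$ consist of the $\lceil\ln N/\ln(1/p)\rceil$ nearest open facilities, or all of them if there are fewer. Then $L_0+|C|L=O(\Lambda\ln2N)$ and $\sum_{j\in X\setminus C}a_{ij}\le b_iN^{-1/2}/(1-\sqrt p)$. Substitute into (7). ∎

### A.6. Proof of Theorem 4

Choose $p>0$ and $t\in(0,1)$, depending only on $k$ and $\nu$, such that

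$$p\le\min\{1/6,\ 1/(k+1)\},\qquad t(1-p)^2>1-\nu.$$

Put $Q=p^k$. The network has $k$ *near* groups and $m$ *far* groups, each with $M$ sites, so $J=(k+m)M$. Near sites have distance $0$ and fixed cost $Q$. Sites in far group $r$ have distance $1/2$ and fixed cost $Qpw_r/2$. All limits are taken as $M\to\infty$.

*Step 1: A reference distribution.* Under $\mathbb P_0$, draw a label $\tau\in\{1,\dots,m\}$ with probabilities $w_r$. Given $\tau$, the site states are independent. Near sites fail with probability $p$. Sites in far group $r$ operate with probability $p\,\mathbb I\{\tau=r\}$. We may reveal the labels to the procedure, since it is free to ignore them.

A design with $n$ near sites and $n_r$ sites in far group $r$ has expected cost

$$Z_0=Qn+\frac{Qp}2\sum_rw_rn_r+p^n\Big(1-\frac12\sum_rw_r\big[1-(1-p)^{n_r}\big]\Big).$$

Call the design *regular* if $n=k$ and every $n_r\le1$. Regular designs cost $(k+1)Q$. Every other design costs more, by an amount bounded away from zero independently of $M$:

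- If $n>k$, then $1-(1-p)^{n_r}\le pn_r$ gives $Z_0\ge Qn+p^n\ge(k+1)Q+p^{k+1}$.
- If $n<k$, then $Z_0\ge Qn+p^n/2\ge Q(n+6^{k-n}/2)\ge(k+2)Q$.
- If $n=k$ and some $n_r\ge2$, then $Z_0\ge(k+1)Q+Qw_rp^2/2$.

Consequently, a valid procedure satisfies

$$\mathbb P_0^N\{\widehat z\ge(k+1)Q\}\ge1-\beta.\tag{10}$$

*Step 2: Planting a better design.* Let $T$ contain one site from each group. Let $F_T$ indicate that all its near sites fail, and let $\xi_{T,r}$ be the state of its site in far group $r$. Put $\varepsilon=t\sqrt{2\ln M/N}$, which tends to zero, and define

$$v_T=\sqrt k\,\frac{Q-F_T}{\sqrt{Q(1-Q)}}+\sum_r\frac{F_T\,\mathbb I\{\tau=r\}(\xi_{T,r}-p)}{\sqrt{Qw_rp(1-p)}},\qquad\frac{d\mathbb P_T}{d\mathbb P_0}=1+\varepsilon v_T.$$

The function $v_T$ is bounded independently of $M$, and $\mathbb E_0[v_T\mid\tau]=0$. Thus $\mathbb P_T$ is a distribution for large $M$.

Passing from $\mathbb P_0$ to $\mathbb P_T$ changes the cost of a design by $\varepsilon\mathbb E_0[v_T\phi]$, which is $O(\varepsilon)$ uniformly over designs. By Step 1, every optimal design under $\mathbb P_T$ is regular for large $M$.

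Consider a regular design. Let $O$ be the set of far groups that it uses, and let $O'\subseteq O$ contain those where it uses the site of $T$. Let $\pi\in[Q^2,Q]$ be the $\mathbb P_0$-probability that all near sites of this design and of $T$ fail. Conditional independence gives

$$-\mathbb E_0[v_T\phi]=\sqrt k\,\frac{\pi-Q^2}{\sqrt{Q(1-Q)}}\Big(1-\frac p2\sum_{r\in O}w_r\Big)+\frac\pi{2Q}\sum_{r\in O'}\sqrt{Qw_rp(1-p)}.$$

For fixed $O$, this is largest when $\pi=Q$ and $O'=O$. Adding a group $r$ to both sets then changes it by

$$\tfrac12\sqrt{Qw_rp}\,\Big(\sqrt{1-p}-\sqrt{k(1-Q)pw_r}\Big)\ge0,$$

because $kp\le1-p$. Hence $T$ is optimal under $\mathbb P_T$. Since $Q\le p$, its cost satisfies

$$z_T^\star\le(k+1)Q-\varepsilon(1-p)^2H,\qquad H=\sqrt{kQ}+\tfrac12\sum_r\sqrt{Qw_rp}.\tag{11}$$

Under $\mathbb P_0$, design $T$ has $\sigma^2=Q(1-3p/4)$, and its far sites have $a_r^2=Qw_rp/4$. Under $\mathbb P_T$, these quantities change by factors $1+O(\varepsilon)$. With $C$ the near sites of $T$, the parenthesis in (8) is therefore at most $(1+o(1))H$, and the stated limits hold.

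*Step 3: The planted design is undetectable.* Let $\overline{\mathbb P}$ be the average of $\mathbb P_T^N$ over all $T$. We show that its total variation distance from $\mathbb P_0^N$ tends to zero.

For a set $A$ of groups, let $v_{T,A}$ be the $\mathbb P_0$-conditional expectation of $v_T$ given $\tau$ and the states of the sites of $T$ in those groups. Then $v_{T,\emptyset}=0$ and

$$\mathbb E_0v_{T,A}^2\le|A|.\tag{12}$$

To see this, suppose $A$ contains $l$ near groups. The conditional expectation of $F_T$ has variance

$$Q^2(p^{-l}-1)\le\frac lkQ^2(p^{-k}-1)=\frac lkQ(1-Q),$$

by convexity in $l$. The first component of $v_{T,A}$ thus has second moment at most $l$. The component for far group $r$ vanishes if $r\notin A$, and otherwise has second moment at most one. These components are orthogonal: the far components have disjoint supports, and each has mean zero given $\tau$ and the near states. This proves (12).

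Define

$$\mathcal L_T=\prod_{n=1}^N\big(1+\varepsilon v_T(\omega^n)\big),\qquad\mathcal L_{T,A}=\prod_{n=1}^N\big(1+\varepsilon v_{T,A}(\omega^n)\big),$$

and let $\overline{\mathcal L}$ be the average of the $\mathcal L_T$. This is the likelihood ratio of $\overline{\mathbb P}$ with respect to $\mathbb P_0^N$.

Let $\mathcal F_T$ be generated by the labels and the states of the sites of $T$ in all observations. If $T'$ agrees with $T$ exactly on the groups in $A$, conditional independence and symmetry within groups give $\mathbb E_0[\mathcal L_{T'}\mid\mathcal F_T]=\mathcal L_{T,A}$. The fraction of such $T'$ is at most $M^{-|A|}$.

Choose $u\in(0,1)$ with $(1+u)t^2<1$. By symmetry, Jensen's inequality and subadditivity of $y\mapsto y^u$,

$$
\begin{aligned}
\mathbb E_0\overline{\mathcal L}^{\,1+u}=\mathbb E_0\big[\mathcal L_T\overline{\mathcal L}^{\,u}\big]
&\le\mathbb E_0\Big[\mathcal L_T\big(\mathbb E_0[\overline{\mathcal L}\mid\mathcal F_T]\big)^u\Big]\\
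&\le1+\sum_{A\ne\emptyset}M^{-u|A|}\,\mathbb E_0\big[\mathcal L_T\mathcal L_{T,A}^u\big].
\end{aligned}
$$

By the tower property, the last expectation equals $\mathbb E_0\mathcal L_{T,A}^{1+u}$. Taylor's theorem and (12) give

$$\mathbb E_0\mathcal L_{T,A}^{1+u}\le\exp\Big(N\Big[\frac{u(1+u)}2\varepsilon^2|A|+O(\varepsilon^3)\Big]\Big)=M^{u(1+u)t^2|A|+o(1)}.$$

The number of sets $A$ is fixed, so $\mathbb E_0\overline{\mathcal L}^{\,1+u}\le1+o(1)$. By Jensen's inequality, the Kullback–Leibler divergence of $\overline{\mathbb P}$ from $\mathbb P_0^N$ is at most $u^{-1}\ln\mathbb E_0\overline{\mathcal L}^{\,1+u}=o(1)$. Pinsker's inequality bounds the total variation distance by the square root of half this divergence.

*Step 4: Conclusion.* By (10) and Step 3, some $T$ satisfies

$$\mathbb P_T^N\{\widehat z\ge(k+1)Q\}\ge1-\beta-o(1).$$

On this event, (11) gives $\widehat z-z_T^\star\ge t(1-p)^2H\sqrt{2\ln M/N}$. Since $\ln M/\ln J\to1$ and $t(1-p)^2>1-\nu$, inequality (8) follows for large $M$. ∎

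The choice of $p$ did not depend on $m$ or $w$. With equal weights, the ratio of the two terms of $H$ is $\frac12\sqrt{pm/k}$, so either can dominate.

### A.7. Proof of Theorem 5

(i) Since $U_i/2<\bar D_i$, we have $\rho<1$. The rounded sample maximum equals $U_i$ as soon as one observation exceeds $U_i/2$. With probability at least $1-I\rho^N$, the model therefore coincides with the one that uses the deterministic bounds $U_i$. Theorem 3(i) at level $\beta/2$ and a union bound give (1).

The rounded maxima always bound the sample and never exceed $U_i$. Lemma 2 is deterministic, and (6) is nondecreasing in each $b_i$. The proof of (7) therefore applies for every $N$.

(ii) The inequality $(D-U)_+\le D^2/(4U)$ shows that truncation lowers the expected cost of any design by at most $\sum_i\bar d_iv_i^2/(4U_i)$. Truncation does not increase the cost, $\sigma_i$ or $a_{ij}$. Apply Theorem 3 to the truncated demands. ∎
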